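# Playing Repeated Network Interdiction Games without Knowing the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider repeated network interdiction games in which the defender knows neither the network nor the attacker's routes. In each of $T$ rounds she places $k$ inspectors on $n$ checkpoints and sees only her total catch. An adaptive attacker uses up to $m$ routes, which he may invent during the game. Known algorithms need the list of routes, give up a $1/e$ fraction of the optimal catch, or have regret exponential in $k$. We give an algorithm, MGA, with regret $\mathrm{poly}(n,m)\cdot\tilde{\mathcal O}(T^{2/3})$ against the *exact* best allocation in hindsight. It needs to know only the inspection probabilities. If several inspectors may work at one checkpoint, it does not need those either, and they may depend arbitrarily on the route. We also prove two lower bounds. No polynomial regret bound can have an exponent below $2/3$, although $\sqrt T$ is attainable with known routes. A defender who neither knows the inspection probabilities nor can inspect twice has no polynomial sublinear regret bound at all.

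## 1 Introduction

An agency that operates checkpoints against smuggling plays a repeated game with little information. It sees what it catches, but not where the rest of the traffic went. Guo *et al.* [2017] formalized this as the repeated *Network Interdiction Game (NIG)* and asked for a defender who needs no prior knowledge of her opponent or environment. They observed that her utility, although submodular in the allocation, is linear in the vector of path flows. Their algorithm SBGA therefore competes with the best allocation itself, avoiding the factor $1-1/e$ of online submodular maximization.

This linearization requires the defender to list the $m$ paths that the attacker may use, together with the checkpoints on each. That is the information a smuggler most wants to hide. Listing every path of the network does not help, since the regret grows with the length of the list. We ask whether the defender can pay only for the routes that are *actually used*, without ever being told what they are.

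We show that she can, determine the optimal exponent of $T$, and identify where this stops being possible. In the table, "poly" is polynomial in $n$, $m$ and $\log T$.

| What the defender has | Regret | Reference |
|---|---|---|
| Routes and inspection probabilities | poly $\cdot\sqrt T$ | [Bartlett *et al.*, 2008] |
| Inspection probabilities only | poly $\cdot\,T^{2/3}$, exponent optimal | Theorems 1, 2 |
| No knowledge, but may inspect twice | poly $\cdot\,T^{2/3}$, exponent optimal | Theorems 1, 2 |
| No knowledge, one inspector per checkpoint | no bound poly $\cdot\,T^{\alpha}$ with $\alpha<1$ | Theorem 3 |

Our algorithm never identifies a route. It combines two half-sized allocations to measure an inner product under the attacker's flow. It can therefore measure the *mean square* error of a conjectured linear relation among such allocations. Flows are nonnegative, so these errors cannot cancel. We show that polynomially many relations certify a linear model for all allocations at once, and that the attacker can force only polynomially many revisions of this model.

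## 2 Related Work

SBGA [Guo *et al.*, 2017] has regret $\mathcal O(T^{2/3})$ when the paths are known. In that case the game is an $m$-dimensional linear bandit, so $\sqrt T$ regret is also attainable [Bartlett *et al.*, 2008]. Both methods need the feature vector of every allocation, which our defender cannot compute. Borrero *et al.* [2016] study interdiction of a partly unknown network, but their evader follows a shortest path and his actions are observed.

Online submodular maximization needs no list of paths. Its guarantees are for $(1-1/e)$-regret, from Streeter and Golovin [2008] to the $\sqrt T$ bounds of Pasteris *et al.* [2024] for sum-max functions and of Nikolaou and Terzi [2026] for all monotone submodular functions. These allow linear regret in our sense. Treating each allocation as an arm gives exact regret $\tilde{\mathcal O}(\sqrt{n^kT})$ [Auer *et al.*, 2002]. Tajdini *et al.* [2024] prove a $T^{2/3}$ lower bound for general submodular rewards by making the informative actions costly, as Hao *et al.* [2020] did for sparse linear bandits. Theorem 2 uses this principle, but must realize it with few routes and semi-bandit feedback.

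Chakrabarty and Huang [2012] reconstruct a fixed coverage function with a small universe from polynomially many exact queries of unrestricted size. Our function changes adversarially, detection is probabilistic, and queries are noisy and must respect the budget. Chen and Moitra [2019] study the obstacle that only multilinear moments of a mixture of product distributions are observable. Theorem 3 adapts the parity example from that literature.

Several of our tools have precedents. Certifying high moments by relations in a moment matrix is the idea of flat extension [Curto and Fialkow, 1996]. Growing a table of prefixes comes from automata learning [Angluin, 1987], and counting updates by determinant doubling from linear bandits [Abbasi-Yadkori *et al.*, 2011]. Our second-order correction resembles doubly robust estimation [Robins *et al.*, 1994]. Once a linear model is available, we use barycentric spanners [Awerbuch and Kleinberg, 2004] and the perturbed leader [Kalai and Vempala, 2003], following McMahan and Blum [2004] and Dani and Hayes [2006].

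## 3 Repeated NIG with Unknown Routes

There are $n$ checkpoints and $k$ inspectors, with $2\le k\le n$. A *route* $p$ is described by numbers $\tau_{p,i}\in[0,1]$, the probability that an inspector at checkpoint $i$ catches a shipment on $p$. An *allocation* $S$ places at most $k$ inspectors, so some may stay idle. The surviving fraction on $p$ and the defender's utility against a flow $\mathbf f$ are
$$\Phi(S,p)=\prod_{i\in S}(1-\tau_{p,i}),\qquad U_d(S,\mathbf f)=\sum_p f_p\,(1-\Phi(S,p)).$$
We treat two settings.

* **Calibrated inspection.** Allocations are sets. We have $\tau_{p,i}=\tau_i$ if $p$ passes through $i$, and $\tau_{p,i}=0$ otherwise. The defender knows the $\tau_i$. This is the game of Guo *et al.* with the graph and the paths hidden.
* **Repeated inspection.** Allocations are multisets, and the product defining $\Phi$ counts multiplicities. The $\tau_{p,i}$ are arbitrary and unknown.

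**Play and Feedback:** In round $t$ the attacker chooses a finitely supported flow $\mathbf f^t\ge0$ of total amount at most 1. He sees the entire past, but not the defender's coins for this round. He uses at most $m$ distinct routes during the game, and $m$ is unknown to the defender. She plays $S^t$ and observes $X_t\in[0,1]$, whose mean given the past, $\mathbf f^t$ and $S^t$ is $U_d(S^t,\mathbf f^t)$. Our lower bounds hold even with *semi-bandit feedback*, which reveals the catch at each operated checkpoint.

**Regret:** We measure
$$R_T=\mathbb E\Big[\max_S\sum_{t=1}^TU_d(S,\mathbf f^t)-\sum_{t=1}^TU_d(S^t,\mathbf f^t)\Big].$$
For the upper bound, we put unused flow on a route that no checkpoint detects. This changes no utility and increases $m$ by at most one. Each $\mathbf f^t$ is then a probability vector, and we work with the loss
$$\ell_t(S)=1-U_d(S,\mathbf f^t)=\sum_pf^t_p\,\Phi(S,p).$$

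**Probes:** Let $q=2$ for calibrated inspection and $q=1$ for repeated inspection. Represent route $p$ by the point $y^p\in[0,1]^n$ with $y^p_i=(1-\tau_{p,i})^{1/q}$. Writing $y_S=\prod_{i\in S}y_i$, we have $\Phi(S,p)=(y^p_S)^q$. Let $h=\lfloor k/2\rfloor$, and call an allocation of size at most $h$ a *half-allocation*.

**Proposition 1.** *For any half-allocations $F,F'$, the defender can sample an allocation $\mathrm{Probe}(F,F')$ whose expected surviving fraction on every route $p$ is $y^p_F\,y^p_{F'}$.*

*Proof.* With repeated inspection, play the multiset sum of $F$ and $F'$. With calibrated inspection, operate all of $F\cap F'$, and operate each $i$ in the symmetric difference independently with probability $1/(1+\sqrt{1-\tau_i})$. On a route through $i$, the latter choice contributes the expected factor
$$1-\frac{\tau_i}{1+\sqrt{1-\tau_i}}=\sqrt{1-\tau_i}.$$
At most $2h\le k$ inspectors are used. □

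## 4 From Unknown Routes to Online Linear Optimization

We now construct a linear model for all allocations. Its error bound holds at *every* point $y\in[0,1]^n$, so it also holds on routes that the attacker has not yet used.

**Prefix Features:** A *word* $w=(w_1,\dots,w_h)$ is an allocation of size $h$ written in some order. Let $\mathcal L$ be a nonempty list of words and $N=(h+1)|\mathcal L|$. Define $M(y)\in[0,1]^N$ by
$$M_{u,l}(y)=y_{u_1}\cdots y_{u_l}\qquad(u\in\mathcal L,\ 0\le l\le h).$$
Thus each coordinate $\alpha$ equals $y_{F_\alpha}$ for a half-allocation $F_\alpha$. Let $o$ be the unit vector of one fixed coordinate with $l=0$, so that $o\cdot M=1$.

For a checkpoint $e$, let $E_e\subseteq\mathbb R^N$ consist of the vectors supported on coordinates $(u,l)$ with $l<h$ and $u_{l+1}=e$. For $a\in E_e$, form $a^+$ by moving each entry from $(u,l)$ to $(u,l+1)$. Then
$$a^+\cdot M(y)=y_e\,\big(a\cdot M(y)\big),\qquad\|a^+\|_2=\|a\|_2.\tag{1}$$

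**Definition 1.** *An* explanation *of a word $w$ is a sequence $a_1,\dots,a_h$ with $a_l\in E_{w_l}$. Its* residuals *are $r_l=a_{l-1}^+-a_l$, where $a_0^+=o$. For a positive definite matrix $\Gamma$, let $\mathrm{cost}_\Gamma(w)$ be the minimum of $\sum_l r_l^\top\Gamma r_l$ over all explanations. The list is* closed *for $(\Gamma,\theta)$ if every word has cost at most $12h\theta$.*

For the rest of this section assume that the list is closed, and define $\zeta\ge0$ by
$$\zeta(y)^2=3k^2\theta\;M(y)^\top\Gamma^{-1}M(y).\tag{2}$$
By Proposition 1, probes can estimate the mean of $\zeta^2$ under the attacker's flow. We therefore want a model whose error is of order $\zeta^2$.

**Proposition 2.** *For every half-allocation $F$ there is a linear form $P_F$ in $M$ with $|y_F-P_F|\le\zeta$ on $[0,1]^n$. For every allocation $A$ of size $h$ there is a polynomial $Q_A$ of degree at most two in $M$ with $|y_A-Q_A|\le\zeta^2$ on $[0,1]^n$.*

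*Proof.* Take a cheapest explanation of a word $w$. Induction on $l$, using (1), gives
$$y_{w_1}\cdots y_{w_l}=a_l^+\cdot M+\sum_{i=1}^l(r_i\cdot M)\,y_{w_i}\cdots y_{w_l}\qquad(0\le l\le h).\tag{3}$$
Two applications of Cauchy–Schwarz give
$$\sum_{i=1}^h|r_i\cdot M|\le\sqrt{h\cdot12h\theta\cdot M^\top\Gamma^{-1}M}\le\zeta .$$
For each $F$, fix a word whose first $|F|$ letters form $F$, and put $P_F=a^+_{|F|}\cdot M$. The first claim follows from (3).

If $w$ is the word fixed for $A$, put
$$Q_A=P_A+\sum_{i=1}^h(r_i\cdot M)\,P_{\{w_i,\dots,w_h\}}.$$
By (3) and the first claim, $|y_A-Q_A|\le\zeta\sum_i|r_i\cdot M|\le\zeta^2$. □

**The Linear Model:** Split each allocation $S$ of size $k$, by a fixed rule, into parts $A,B$ of size $h$ and a part $C$ of size $k-2h\le1$. With $\psi(a,b)=(ab)^q$, we have $y_S^q=y_C^q\,\psi(y_A,y_B)$. Define
$$H_S=y_C^q\Big[\psi(P_A,P_B)+\partial_1\psi(P_A,P_B)(Q_A-P_A)+\partial_2\psi(P_A,P_B)(Q_B-P_B)\Big].$$
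The bracket has degree at most five in $M$, and $M$ has a constant coordinate. So $H_S$ is a linear combination of at most $\Delta=nN^5$ fixed functions $y_C^qM_{\alpha_1}\cdots M_{\alpha_5}$. Let $\phi(S)\in\mathbb R^\Delta$ be the coefficient vector obtained by expanding it.

An *exploration basis* is a list $S_1,\dots,S_d$ of size-$k$ allocations, with $1\le d\le\Delta$, such that every size-$k$ allocation satisfies
$$\phi(S)=\sum_{i=1}^dc_i(S)\,\phi(S_i)\qquad\text{with }c(S)\in[-2,2]^d.$$
To find one, start from any basis of the span chosen among the vectors $\phi(S)$. While some $|c_i(S)|>2$, replace $S_i$ by $S$. Each swap more than doubles the volume of the basis, so the process ends. If $\phi\equiv0$, take any single allocation and $c\equiv0$.

**Proposition 3.** *For every allocation $S$ of size $k$ and every $y\in[0,1]^n$,*
$$\Big|y_S^q-\sum_{i=1}^dc_i(S)\,y_{S_i}^q\Big|\le168\,\Delta\min\{1,\zeta(y)^2\}.$$

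*Proof.* The left side is at most $1+2\Delta$, which settles the case $\zeta>1$.

Suppose $\zeta\le1$. Then $(P_A,P_B)$ and $(y_A,y_B)$ lie in $[-2,2]^2$. On this square, the first derivatives and the mixed second derivative of $\psi$ are at most 16 in absolute value, and the pure second derivatives are at most 8. The first-order Taylor expansion of $\psi(y_A,y_B)$ at $(P_A,P_B)$ thus has error at most $24\zeta^2$. Replacing $y_A,y_B$ by $Q_A,Q_B$ in that expansion adds at most $32\zeta^2$. Hence $|y_S^q-H_S|\le56\zeta^2$ for every $S$.

Since $H_S=\sum_ic_i(S)H_{S_i}$, the left side is at most $(1+2\Delta)\cdot56\zeta^2$. □

## 5 MGA

Algorithm 1 is the *Moment-based Geometric Algorithm (MGA)*. It runs in *epochs*, during which the list $\mathcal L$ is fixed. An epoch is divided into *phases*, during which the linear model is fixed.

We may assume that $T\ge8$ is a perfect cube, by padding the game with empty rounds. Let $\lambda=\lceil\log_2T\rceil$. An epoch with $N$ features uses the parameters
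$$\gamma=N^7T^{-1/3},\qquad\theta=\big\lceil12\lambda N^2\sqrt{T/\gamma}\,\big\rceil.$$
Let $\mathrm{Lead}(x)$ be a deterministic rule returning a size-$k$ allocation that minimizes $c(S)\cdot x$ up to an additive $1/T$.

```
Algorithm 1: MGA (stops after T rounds)
 1  L ← a list containing one arbitrary word
 2  New epoch: set N, γ, θ from L;  Γ̂ ← θI
 3  New phase: Γ ← Γ̂. If γ > 1/2 or Γ is not positive definite,
       abort and play a fixed allocation from now on
 4  if some word w has cost_Γ(w) > 12hθ: append w to L and go to 2
 5  Compute an exploration basis S_1,...,S_d;  ĝ ← 0;  ε ← √(γ/(dT))
 6  repeat (one round, with exactly one of three cases)
 7     with probability γ: draw (α,β) uniformly from [N]×[N],
          play Probe(F_α,F_β), add N²(1−X_t)/(2γ) to entry (α,β)
          of Γ̂, and add the same amount to entry (β,α)
 8     with probability γ: draw i uniformly from [d], play S_i,
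          and add d(1−X_t)/γ to entry i of ĝ
 9     otherwise: draw z uniformly from [0,1/ε]^d, play Lead(ĝ+z)
10  until tr(Γ⁻¹Γ̂) > 6N
11  go to 3
```

**Exploration and Unbiased Estimators:** Lines 7 and 8 estimate the moment matrix and the basis losses of the current flow,
$$G_t=\sum_pf^t_p\,M(y^p)M(y^p)^\top,\qquad g_t=\big(\ell_t(S_1),\dots,\ell_t(S_d)\big).$$

**Proposition 4.** *Given the past and $\mathbf f^t$, the increments of $\hat\Gamma$ and $\hat g$ in round $t$ have means $G_t$ and $g_t$.*

*Proof.* Each ordered pair $(\alpha,\beta)$ is probed with probability $\gamma/N^2$. In that case $1-X_t$ has mean $(G_t)_{\alpha\beta}$ by Proposition 1. Each $S_i$ is played in line 8 with probability $\gamma/d$, and then $1-X_t$ has mean $\ell_t(S_i)$. The weights in lines 7 and 8 cancel these probabilities. □

**Exploitation and Revision:** Line 9 follows the perturbed leader in the current model. Line 10 monitors the accumulated mean of $\zeta^2$ and ends the phase before the model's total error becomes large. If the updated matrix leaves some word without a cheap explanation, line 4 enlarges the list. Each new epoch discards all earlier estimates, so MGA never needs to know how a new feature behaved on past flows.

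## 6 Theoretical Analysis

Our main result is the following. Its proof is in Appendix A.

**Theorem 1.** *Under either calibrated or repeated inspection, against every adaptive attacker who uses at most $m$ routes,*
$$R_T(\mathrm{MGA})=\mathcal O\big((knm)^7\,T^{2/3}\log^8T\big),$$
*with an absolute implied constant. If observations are $b$-bit binary fractions and random draws have unit cost, then with probability at least $1-1/T$ every round takes time $\mathrm{poly}(n,m,b,\log T)$ given an NP oracle.*

The bound involves no condition number, no minimum flow and no minimum inspection probability. An oracle is to be expected, since finding the best allocation contains maximum coverage [Feige, 1998]. SBGA likewise solves an NP-hard problem whenever it exploits.

The proof uses $m$ only as a bound on the rank of the matrix $(y^p_F)$, indexed by used routes and half-allocations. Theorem 1 therefore also covers attackers who never repeat themselves. For example, under repeated inspection, let each shipment take one of $m_0$ unknown corridors with a freely chosen factor $s\in[0,1]$ that scales all its detection probabilities. On each corridor $y_F$ is a polynomial of degree at most $h$ in $s$, so the theorem applies with $m=m_0(h+1)$.

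Both lower bounds use a network that may be shown to the defender. It is a chain of $n$ segments. Segment $i$ has two parallel unit-capacity edges, one of which carries checkpoint $i$. Every subset of $[n]$ is then a route.

**Theorem 2.** *Let $n=ks$ with integers $k,s\ge2$, let all $\tau_i=1$, and let $T\le s^{3k}$. For every defender, in either setting and even with semi-bandit feedback, there is an attacker who draws routes i.i.d. from a set of at most $n+4^k$ routes and forces*
$$R_T\ge\frac{T^{2/3}}{2^{k+4}\sqrt{n+1}}.$$
*Hence no defender guarantees regret $\mathrm{poly}(n,m)\,T^\alpha$ with $\alpha<2/3$.*

*Proof.* Divide the checkpoints into $k$ groups of size $s$. A *transversal* is an allocation with one checkpoint from each group. Define three distributions on routes.

* $\pi$ is uniform on the empty route and the $n$ singletons.
* $\rho$ includes each whole group independently with probability $1/2$.
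* For a transversal $A$, the distribution $\nu_A$ includes a uniformly random odd-sized subset of $A$. Independently for each group, it includes all the group's other checkpoints with probability $1/2$, and none of them otherwise.

Let $\delta=T^{-1/3}/(8\sqrt{n+1})$. In each round the attacker sends one unit along a route drawn from one of
$$\mu_0=\tfrac12(\pi+\rho),\qquad\mu_A=\mu_0+\delta(\nu_A-\rho).$$
Each is a probability distribution on at most $n+4^k$ routes.

*Losses.* Under $\pi$, every transversal is optimal. Under $\rho$, transversals have loss $2^{-k}$, and every other allocation misses a group and has loss at least $2^{1-k}$. Under $\nu_A$, the allocation $A$ has loss 0.

For a transversal $S\ne A$, the intersection of the route with $S$ is a uniform subset of $S$ under both $\nu_A$ and $\rho$. This is because every proper subset of the $k$ parity-constrained bits is independent and uniform. It follows that under $\mu_0$ each non-transversal is suboptimal by at least $2^{-k-1}$. Under $\mu_A$, each allocation other than $A$ is suboptimal by at least $\delta2^{-k}$.

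*Information.* The feedback is the first operated checkpoint on the route, or "none". For a transversal $S\ne A$, it has the same law under $\mu_0$ and $\mu_A$. For any allocation, each possible outcome has probability at least $1/(2n+2)$ under $\mu_A$, because of $\pi$. The squared Euclidean distance between the two feedback laws is at most $2\delta^2$. Bounding KL by $\chi^2$, the divergence in one round is at most $4(n+1)\delta^2$.

*Conclusion.* If the defender plays at least $T^{2/3}$ non-transversals in expectation under $\mu_0$, we are done. Otherwise choose a transversal $A$ whose expected number of plays under $\mu_0$ is at most $T/s^k\le\min\{T^{2/3},T/4\}$. By the chain rule, the KL divergence between the transcripts under $\mu_0$ and $\mu_A$ is at most
$$8(n+1)\delta^2T^{2/3}=1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. So under $\mu_A$ the defender plays $A$ at most $T/2$ times in expectation, and $R_T\ge\delta2^{-k}T/2$, as claimed.

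For the last statement, fix a sufficiently large $k$, take $T=s^{3k}$, and let $s\to\infty$. □

MGA uses the inspection probabilities, or the ability to inspect twice, only in Proposition 1. The next result shows that they cannot both be dropped.

**Theorem 3.** *Suppose allocations are sets and the probabilities $\tau_i\in\{1/2,1\}$ are unknown. Let $m=2^{k-1}$ and $T\le\frac12\binom nk$. For every defender, even with semi-bandit feedback, some instance with a constant flow on $m$ routes has $R_T\ge T/(4m)$. Hence no defender guarantees regret $\mathrm{poly}(n,m)\,T^\alpha$ with $\alpha<1$.*

*Proof.* Choose a uniformly random $k$-set $A$. Put $\tau_i=1$ on $A$ and $\tau_i=1/2$ elsewhere. Spread a unit flow equally over the routes $([n]\setminus A)\cup O$, where $O\subseteq A$ has odd size.

The allocation $A$ has loss 0. Every other allocation $S$ meets $A$ in a proper subset, so it has loss $2^{-|S|}\ge2^{-k}$. The same formula holds for the subsets of $S$. Therefore the $j$-th operated checkpoint along the chain catches exactly $2^{-j}$, whatever $A$ is.

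The feedback is thus independent of $A$ until $A$ is played. This happens within $T$ rounds with probability at most $T/\binom nk\le1/2$. Averaging over $A$ gives regret at least $2^{-k}T/2=T/(4m)$. For the last statement, fix a sufficiently large $k$, take the largest allowed $T$, and let $n\to\infty$. □

## 7 Conclusions

A defender can match the best allocation in hindsight against an adaptive attacker without knowing the network or his routes. Her regret is polynomial in the number of checkpoints and of routes used, and the best exponent of $T$ in such a bound is exactly $2/3$. It suffices that she knows how reliable her checkpoints are, or that she can inspect twice at one checkpoint. With neither, learning can take $n^{\Omega(\log m)}$ rounds.

These results are theoretical. The polynomial in Theorem 1 is far too large for deployment, and its optimal degree remains open.

## A Proof of Theorem 1

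Within an epoch, let $\Gamma^*=\theta I+\sum_tG_t$, summed over the rounds of the epoch played so far. Call the estimate $\hat\Gamma$ *accurate* if $\|\hat\Gamma-\Gamma^*\|_{\rm op}\le\theta/2$. Since $\Gamma^*\succeq\theta I$, accuracy implies
$$\tfrac12\Gamma^*\preceq\hat\Gamma\preceq\tfrac32\Gamma^*.\tag{4}$$
Let $\sigma$ be the first round whose update makes the estimate inaccurate, or $T$ if there is none. Every matrix $\Gamma$ fixed in line 3 before round $\sigma$ is played is accurate.

For a phase, let $\mathcal T$ be the set of its rounds $t\le\sigma$. For $t\in\mathcal T$ define
$$\bar c_t=\mathbb E_z\big[c(\mathrm{Lead}(\hat g+z))\big],\qquad \eta_t=168\Delta\sum_pf_p^t\min\{1,\zeta(y^p)^2\},$$
where $\hat g$ is taken at the start of round $t$. Proposition 3 gives, for every size-$k$ allocation,
$$|\ell_t(S)-c(S)\cdot g_t|\le\eta_t.\tag{5}$$

We prove five inequalities. The counts in (7) and (8) are taken up to round $\sigma$, and the expectation in (10) is conditional on the history at the start of the phase.
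$$\Pr[\text{some estimate is inaccurate}]\le1/T,\tag{6}$$
$$\text{number of epochs}=|\mathcal L|\le4nm\lambda,\tag{7}$$
$$\text{number of phases played in an epoch}\le3m\lambda,\tag{8}$$
$$\sum_{t\in\mathcal T}\eta_t\le168\Delta\,(36k^2\theta N+1),\tag{9}$$
$$\mathbb E\Big[\sum_{t\in\mathcal T}\bar c_t\cdot g_t-\min_Sc(S)\cdot\sum_{t\in\mathcal T}g_t\Big]\le10\Delta^{3/2}\sqrt{T/\gamma}+2.\tag{10}$$

*Deriving the regret bound.* By (7), $N\le\Lambda:=4knm\lambda$ up to round $\sigma$. If $2\Lambda^7>T^{1/3}$, the theorem follows from $R_T\le T$. Otherwise $\gamma\le1/2$, and by (4) the algorithm does not abort before playing round $\sigma$.

By (6), the rounds after $\sigma$ contribute at most 1 to the regret. In a round $t\le\sigma$, (5) bounds the defender's conditional expected loss by $2\gamma+\bar c_t\cdot g_t+\eta_t$. The best allocation in hindsight, $S^*$, can be taken to have size $k$, so its loss is at least $c(S^*)\cdot g_t-\eta_t$.

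The terms $2\gamma$ sum to at most $2\Lambda^7T^{2/3}$. Substitute $\Delta=nN^5$ and $\sqrt{T/\gamma}=N^{-7/2}T^{2/3}$ into (9) and (10). The remaining expected contribution of each phase is then
$$\mathcal O\big((nk^2\lambda\Lambda^{9/2}+n^{3/2}\Lambda^4)\,T^{2/3}\big).$$
By (7) and (8), there are at most $12nm^2\lambda^2$ phases. Hence
$$R_T=\mathcal O\big((\Lambda^7+\lambda\Lambda^{13/2})T^{2/3}\big)=\mathcal O\big((knm)^7T^{2/3}\log^8T\big).$$

*Proof of (6).* We use Freedman's inequality [Freedman, 1975]. If a martingale starts at 0, has increments bounded by $B$ in absolute value, and has total conditional variance at most $V$, then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

Fix an epoch index for which $\gamma\le1/2$, and fix a matrix entry. Let $B=N^2/\gamma$, so that $1\le B\le T$. In each round of this epoch, the increment of that entry of $\hat\Gamma$ lies in $[0,B]$ and has conditional mean at most 1. Its conditional variance is therefore at most $B$.

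By Proposition 4, the entry of $\hat\Gamma-\Gamma^*$ is a martingale, and we may take $V=TB\ge B^2$. With $x=6\lambda\sqrt V$, the failure probability is at most $2e^{-6\lambda}\le2T^{-6}$. At most $T$ epochs contain a round, and each has $N^2\le T$ entries. So with probability at least $1-1/T$ no entry ever fails. In that case the operator norm is at most
$$Nx=6\lambda N^2\sqrt{T/\gamma}\le\theta/2.\qquad\square$$

*Proof of (7).* Fix a realization of the entire game, and let $\omega_p=\sum_{t=1}^Tf^t_p$. For a half-allocation $F$, put $v(F)=(\sqrt{\omega_p}\,y^p_F)_p$. These vectors span a space of dimension at most $m$, and $\|v(F)\|_2^2\le T$.

Let $W$ be the matrix with columns $v(F_\alpha)$ for the current list. Since flows are nonnegative,
$$r^\top\Gamma^*r\le\theta\|r\|_2^2+\|Wr\|_2^2\qquad\text{for all }r.\tag{11}$$
Let $W_e$ be $W$ with all columns set to zero except those of the coordinates that define $E_e$. Put $V_e=I+W_eW_e^\top$.

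Suppose line 4 appends a word $w$, and write $v_l=v(\{w_1,\dots,w_l\})$. We claim that
$$v_{l-1}^\top V_{w_l}^{-1}v_{l-1}>1\quad\text{for some }l.\tag{12}$$
Assume otherwise. For each $l$, with $e=w_l$, set $a_l=W_e^\top V_e^{-1}v_{l-1}\in E_e$. Then $v_{l-1}-Wa_l=V_e^{-1}v_{l-1}$, and so
$$\|a_l\|_2^2+\|v_{l-1}-Wa_l\|_2^2=v_{l-1}^\top V_e^{-1}v_{l-1}\le1.$$
Multiplying coordinate $p$ of $v_{l-1}-Wa_l$ by $y^p_e\in[0,1]$ and using (1) gives $\|v_l-Wa_l^+\|_2\le1$. Also $v_0=Wa_0^+$.

Thus every residual of this explanation has $\|r_l\|_2\le2$ and $\|Wr_l\|_2\le2$. By (4) and (11),
$$r_l^\top\Gamma r_l\le\tfrac32(4\theta+4)\le12\theta.$$
So $\mathrm{cost}_\Gamma(w)\le12h\theta$, contrary to line 4. This proves (12).

Appending $w$ adds $v_{l-1}v_{l-1}^\top$ to $V_{w_l}$ for each $l$. By (12) and the matrix determinant lemma, $\prod_e\det V_e$ at least doubles. This product is initially at least 1.

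Each $V_e-I$ has rank at most $m$ and norm at most $NT$. Just after an addition we have $N\le T$, because $N$ has at most doubled and the preceding epoch had $\gamma\le1/2$. Therefore
$$2^{|\mathcal L|-1}\le(1+T^2)^{nm}\le2^{3nm\lambda},$$
which gives (7). The argument holds for each realization, so it allows adaptively chosen routes. □

*Proof of (8).* Consider a phase that ends at line 10 before round $\sigma$. Let $\Gamma_0^*\preceq\Gamma_1^*$ be the values of $\Gamma^*$ at its start and end. By (4),
$$6N<\mathrm{tr}(\Gamma^{-1}\hat\Gamma)\le3\,\mathrm{tr}\big((\Gamma_0^*)^{-1}\Gamma_1^*\big).$$
All $N$ eigenvalues of $(\Gamma_0^*)^{-1}\Gamma_1^*$ are at least 1, and their average exceeds 2. Hence $\det\Gamma_1^*\ge2\det\Gamma_0^*$.

During an epoch, $\Gamma^*-\theta I$ has rank at most $m$ and norm at most $NT\le\theta T$. So $\det(\Gamma^*/\theta)$ starts at 1 and never exceeds $(1+T)^m\le2^{2m\lambda}$. The epoch has at most $2m\lambda$ such phases, followed by at most one more. □

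*Proof of (9).* Let $\mathcal T'$ be $\mathcal T$ without its last round. If $\mathcal T'$ is nonempty, then at its end the estimate is accurate and line 10 has not been triggered. At that time $\sum_{t\in\mathcal T'}G_t\preceq\Gamma^*\preceq2\hat\Gamma$. By (2),
$$\sum_{t\in\mathcal T'}\sum_pf_p^t\,\zeta(y^p)^2=3k^2\theta\,\mathrm{tr}\Big(\Gamma^{-1}\sum_{t\in\mathcal T'}G_t\Big)\le36k^2\theta N.$$
The last round has $\eta_t\le168\Delta$. □

*Proof of (10).* This is the perturbed-leader argument of Kalai and Vempala [2003], stopped at a random time. Number the rounds of $\mathcal T$ as $1,\dots,s$, and let $\hat g_t$ be the increment of $\hat g$ in round $t$. For a fixed $z\in[0,1/\epsilon]^d$, put
$$x_t=z+\hat g_1+\dots+\hat g_t,\qquad b_t=c(\mathrm{Lead}(x_t)).$$
Since $b_{t-1}\cdot x_{t-1}\le b_t\cdot x_{t-1}+1/T$, induction gives
$$b_0\cdot z+\sum_tb_t\cdot\hat g_t\le b_s\cdot x_s+s/T.$$
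Consequently, for every size-$k$ allocation $S$,
$$\sum_tb_t\cdot\hat g_t\le c(S)\cdot\sum_t\hat g_t+4d/\epsilon+2.$$

Now keep the increments fixed and take $z$ uniform. The laws of $x_{t-1}$ and $x_t$ have total variation distance at most $\epsilon\|\hat g_t\|_1$. The function $x\mapsto c(\mathrm{Lead}(x))\cdot\hat g_t$ takes values in an interval of length $4\|\hat g_t\|_1$. So $\bar c_t\cdot\hat g_t\le\mathbb E_z[b_t\cdot\hat g_t]+4\epsilon\|\hat g_t\|_1^2$. On every realization we obtain
$$\sum_t\bar c_t\cdot\hat g_t\le\min_Sc(S)\cdot\sum_tg_t+2\Big\|\sum_t(\hat g_t-g_t)\Big\|_1+\frac{4d}\epsilon+4\epsilon\sum_t\|\hat g_t\|_1^2+2.$$

Both $\bar c_t$ and the event $t\in\mathcal T$ are determined before round $t$. By Proposition 4, the left side has the same expectation as $\sum_t\bar c_t\cdot g_t$.

Each $\hat g_t$ is nonzero with probability at most $\gamma$, and then has a single nonzero entry of size at most $d/\gamma$. So $\mathbb E\sum_t\|\hat g_t\|_1^2\le Td^2/\gamma$. Orthogonality of martingale increments gives
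$$\mathbb E\Big\|\sum_t(\hat g_t-g_t)\Big\|_1\le\sqrt d\,\sqrt{Td^2/\gamma}.$$
Substituting $\epsilon=\sqrt{\gamma/(dT)}$ and $d\le\Delta$ proves (10). □

*Running time.* By (6) and (7), with probability at least $1-1/T$ we have $N\le\Lambda$ throughout. The entries of $\Gamma$ are rationals of polynomial length. A cheapest explanation solves a least-squares problem, so $\mathrm{cost}_\Gamma(w)$ and $\phi(S)$ are computable exactly in polynomial time.

Finding a costly word, a vector $\phi(S)$ outside a given subspace, or an allocation with some $|c_i(S)|>2$ is therefore an NP search problem. The exploration basis needs only polynomially many swaps, because each swap doubles a nonzero volume whose square is a rational of polynomial length. Finally, $\mathrm{Lead}(x)$ can round $x$ to multiples of $1/(4dT)$ and then minimize exactly with the oracle. The rounding costs at most $1/T$. □
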